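\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem*{theorem}{Theorem}

\title{A short proof of the tuning rules for control based continuation\\ of weakly nonlinear autonomous oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gourc, Caron, Silva, Vergez and Cochelin obtained tuning rules for a controller that follows branches of limit cycles of a weakly nonlinear oscillator. We give a simpler proof of these rules, which concern the local stability of the averaged closed loop at positive amplitude. After linearization, the six slow variables form two rings of three, each variable driving the next, and one elementary stability test settles both rings. No determinant of order six and no perturbation of eigenvalues is needed. The test gives a necessary and sufficient condition for exponential stability at every radius of the continuation circle. Below an explicit bound on the radius, this condition is exactly the original set of rules.
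\end{abstract}

\section{Introduction}

Control based continuation uses feedback to observe the periodic solutions of a system, stable or not, without a model of that system. Siettos, Kevrekidis and Maroudas \cite{siettos} followed equilibria by letting a controller act on the bifurcation parameter, and Sieber and Krauskopf \cite{sieber} followed periodic orbits with delayed feedback. More recently, Raze, Abeloos and Kerschen \cite{raze} introduced a derivative free method in which the controller searches along an arc around the previous solution.

The choice of the gains has been analyzed in several settings. For branches of equilibria, Panagiotopoulos et al.\ \cite{pana} gave criteria based on controllability. For forced oscillators, the stability of a phase-locked loop was studied through averaging by Denis et al.\ \cite{denis} and by Hippold et al.\ \cite{hippold}, among others. The latter work uses complex amplitudes and separates amplitude from phase by means of a triangular Jacobian. Both devices are used below.

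For self-sustained oscillators, Gourc et al.\ \cite{gourc} combined derivative feedback, a phase-locked loop and an arc controller. Their main result describes the averaged closed loop. Its fixed points are the limit cycles of the averaged free oscillator that lie on a prescribed circle. For a small circle, their stability is decided by three rules: a bound on the amplitude that involves only the controller, a lower bound on the derivative gain, and a sign condition that fixes the direction of continuation, even at a fold. Their derivation, the only one we know, factorizes the characteristic polynomial of a $6\times6$ matrix into two cubics. It treats one by the Routh--Hurwitz criterion and the other by expanding its three roots for small radius.

The purpose of this note is to replace these three steps by one observation: the linearized phase and amplitude equations are both \emph{rings} of three first order equations. Such cyclic systems are classical in biochemical regulation \cite{tyson}, and their characteristic polynomial can be read off the equations. In particular, the sign condition appears directly as the positivity of a constant coefficient, as in the familiar sign rule of low gain integral control (see, e.g., \cite{logemann}). The averaged equations, their fixed points, the two cubics and the use of the tangent vector are all due to \cite{gourc}, and are derived again here. What we add is the shorter route, together with the criterion for arbitrary radius and the explicit bound that come with it.

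Section \ref{sec:problem} recalls the controller. Section \ref{sec:analysis} contains the proof, and the resulting theorem is stated in Section \ref{sec:summary}. Section \ref{sec:example} applies it to a fold of a generalized Van der Pol oscillator.

\section{Problem statement and description of the controller}\label{sec:problem}

The oscillator is $\ddot x+x=\epsilon g(x,\dot x,\mu)$, with $g$ smooth and $\epsilon>0$ small. The oddness of $g$ assumed in \cite{gourc} will not be needed. The control target is $u=G\sin\theta$, and the point $(\mu,G)$ is confined to a circle of radius $\Delta>0$,
\begin{equation}\label{eq:circle}
\mu(\eta)=\mu_0+\Delta\cos\eta,\qquad G(\eta)=G_0+\Delta\sin\eta .
\end{equation}
The closed loop of \cite{gourc} is
\begin{equation}\label{eq:loop}
\begin{gathered}
\ddot x+x=F,\qquad F=\epsilon g(x,\dot x,\mu)+K_{d1}(\dot u-\dot x),\\
\dot y_1=\omega_c(x\cos\theta-y_1),\qquad \dot y_2=\omega_c(x\sin\theta-y_2),\\
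\dot y_3=Ry_1,\qquad \dot\theta=\omega_0+K_{i2}y_3,\qquad \dot\eta=K_{i3}(2y_2-G).
\end{gathered}
\end{equation}
The first line contains the derivative feedback, the second the phase detector, and the third the integral laws for the phase and for the position on the circle. We assume $\omega_c>0$ and $RK_{i2}K_{i3}\neq0$, so that no integrator is switched off. As in \cite{gourc}, the quantities $\omega_c$, $R$, $K_{d1}$, $K_{i2}$, $K_{i3}$ and $\omega_0-1$ are taken proportional to $\epsilon$. We write $k=K_{d1}/2$.

A fixed point is called \emph{stable} if all the eigenvalues of the linearization have negative real part, that is, if it is locally exponentially stable. It is called \emph{unstable} if some eigenvalue has positive real part.

\section{Theoretical analysis}\label{sec:analysis}

\subsection{Averaged equations}

Set $\dot x+ix=ae^{i\phi}$, with $a>0$ and $\phi=\theta+\alpha$. The equation $\ddot x+x=F$ becomes
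\begin{equation}\label{eq:complex}
\dot a+ia(\dot\phi-1)=Fe^{-i\phi},\qquad
F=\epsilon g+2k(G\cos\theta-a\cos\phi)+\mathcal O(\epsilon^2).
\end{equation}
Define the real functions $f_1(a,\mu)$ and $f_2(a,\mu)$ by
\[
f_1-if_2=\frac1{2\pi}\int_0^{2\pi}g(a\sin\phi,a\cos\phi,\mu)\,e^{-i\phi}\,d\phi .
\]
To first order, the mean of $Fe^{-i\phi}$ over $\theta$ at fixed $\alpha$ is $\epsilon(f_1-if_2)+k(Ge^{-i\alpha}-a)$. The means of $x\cos\theta$ and $x\sin\theta$ are $\frac a2\sin\alpha$ and $\frac a2\cos\alpha$. This gives the averaged system, which we arrange in two columns:
\begin{equation}\label{eq:slow}
\begin{aligned}
\dot a&=\epsilon f_1+k(G\cos\alpha-a), &\qquad
\dot\alpha&=1-\frac{\epsilon f_2}{a}-\omega_0-K_{i2}y_3-\frac{kG}{a}\sin\alpha,\\
\dot y_2&=\omega_c\left(\tfrac a2\cos\alpha-y_2\right), &
\dot y_1&=\omega_c\left(\tfrac a2\sin\alpha-y_1\right),\\
\dot\eta&=K_{i3}(2y_2-G), &
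\dot y_3&=Ry_1 .
\end{aligned}
\end{equation}

\subsection{Uncontrolled system}

Without control, the average of Eq.~\eqref{eq:complex} is $\dot a=\epsilon f_1$, $\dot\phi=1-\epsilon f_2/a$. The limit cycles of this system form the \emph{branch} $f_1=0$ in the half-plane of points $(\mu,a)$ with $a>0$. Their frequency, their eigenvalue and a tangent vector to the branch are
\begin{equation}
\Omega=1-\frac{\epsilon f_2}{a},\qquad \lambda_u=\epsilon f_{1a},\qquad \bm t=(-f_{1a},\,f_{1\mu}),
\end{equation}
where the subscripts $a$ and $\mu$ denote partial derivatives.

\subsection{Controlled system}

\subsubsection{Fixed points}

As in \cite{gourc}, only fixed points with $a>0$ and $G>0$ are considered. The last two rows of Eq.~\eqref{eq:slow} vanish exactly when $y_1=0$, $y_2=G/2$ and $ae^{i\alpha}=G$. The last equality means $a=G$ and $\alpha=0$ modulo $2\pi$. The first row then reads
\begin{equation}\label{eq:fixed}
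f_1(a,\mu)=0,\qquad \omega_0+K_{i2}y_3=\Omega ,
\end{equation}
and the second of these equations determines $y_3$. So the fixed points correspond one to one to the intersections of the branch with the circle. At each of them $u=x$ and $\dot\theta=\Omega$.

\subsubsection{Stability}

\paragraph{A test for rings.}
A \emph{ring} is a real linear system $\dot\xi_j=-d_j\xi_j+c_j\xi_{j-1}$, with $j$ taken modulo $3$. Its characteristic polynomial is
\begin{equation}\label{eq:ring}
(\lambda+d_1)(\lambda+d_2)(\lambda+d_3)-c_1c_2c_3=\lambda^3+A\lambda^2+B\lambda+C .
\end{equation}
The Routh--Hurwitz test says that it is stable if and only if
\begin{equation}\label{eq:test}
A>0,\qquad 0<C<AB,
\end{equation}
and that it is unstable if one of $A$, $B$, $C$, $AB-C$ is negative. For completeness, here is the classical verification. Factor the cubic over the reals as $(\lambda+s)(\lambda^2+q\lambda+n)$, so that
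\[
A=s+q,\qquad B=sq+n,\qquad C=sn,\qquad AB-C=q(s^2+B).
\]
Stability means $s,q,n>0$, which makes these four numbers positive. Absence of instability means $s,q,n\ge0$, which makes them nonnegative. Conversely, under Eq.~\eqref{eq:test} all coefficients are positive, so the real root $-s$ is negative, and the last two identities give $n,q>0$.

\paragraph{The two rings.}
At a fixed point, put
\begin{equation}\label{eq:notation}
\bm r=(\mu-\mu_0,\,a-G_0),\qquad b=k-\lambda_u,\qquad p=K_{i3}(\mu-\mu_0).
\end{equation}
By Eq.~\eqref{eq:circle}, $\bm r=(G',-\mu')$, where primes denote $d/d\eta$. The linearization of Eq.~\eqref{eq:slow} is
\begin{equation}\label{eq:linear}
\begin{aligned}
\delta\dot a&=-b\,\delta a+(kG'+\epsilon f_{1\mu}\mu')\,\delta\eta, &\qquad
\delta\dot\alpha&=-k\,\delta\alpha-K_{i2}\,\delta y_3+\delta\Omega,\\
\delta\dot y_2&=-\omega_c\,\delta y_2+\tfrac12\omega_c\,\delta a, &
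\delta\dot y_1&=-\omega_c\,\delta y_1+\tfrac12\omega_ca\,\delta\alpha,\\
\delta\dot\eta&=-p\,\delta\eta+2K_{i3}\,\delta y_2, &
\delta\dot y_3&=R\,\delta y_1,
\end{aligned}
\end{equation}
where $\delta\Omega$ is a combination of $\delta a$ and $\delta\eta$. The left column is closed, because $\cos\alpha$ has zero derivative at $\alpha=0$. The system is thus block triangular, and $\delta\Omega$ can be deleted without changing the eigenvalues. Each column is then a ring.

For the right column, $A=k+\omega_c$, $B=k\omega_c$ and $C=\frac12\omega_caRK_{i2}$. Since Eq.~\eqref{eq:test} forces $B>0$, it is equivalent to
\begin{equation}\label{eq:phase}
K_{d1}>0,\qquad 0<2aRK_{i2}<K_{d1}(K_{d1}+2\omega_c).
\end{equation}

For the left column, to which $A$, $B$, $C$ refer from now on, $A=b+\omega_c+p$, $B=b\omega_c+p(b+\omega_c)$ and
\[
C=\omega_cK_{i3}\left(bG'-kG'-\epsilon f_{1\mu}\mu'\right)=\epsilon\omega_cK_{i3}\,\bm t\cdot\bm r .
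\]
Hence Eq.~\eqref{eq:test} reads
\begin{equation}\label{eq:amplitude}
b+\omega_c+p>0,\qquad
0<\epsilon\omega_cK_{i3}\,\bm t\cdot\bm r<(b+\omega_c+p)\bigl(b\omega_c+p(b+\omega_c)\bigr).
\end{equation}

\paragraph{Small radius.}
Let $m=|K_{i3}|\Delta$, so that $|p|\le m$ and $|C|\le\omega_cm\epsilon|\bm t|$. Suppose that
\begin{equation}\label{eq:radius}
|K_{i3}|\Delta<\frac{|b|\,\omega_c}{|b|+\omega_c+\epsilon|\bm t|}.
\end{equation}
Then $|B-b\omega_c|\le m(|b|+\omega_c)<|b|\omega_c-m\epsilon|\bm t|$. If $b<0$, this gives $B<0$, hence instability. If $b>0$, it gives $B>m\epsilon|\bm t|$. In that case Eq.~\eqref{eq:radius} also gives $m<b$, so $A>\omega_c$ and $AB>|C|$, and only the sign of $C$ remains to be tested. Under Eq.~\eqref{eq:radius}, condition \eqref{eq:amplitude} is therefore equivalent to
\begin{equation}\label{eq:rules}
K_{d1}>2\lambda_u,\qquad K_{i3}\,\bm t\cdot\bm r>0 .
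\end{equation}

\subsubsection{Path following}

Fix the gains, and let $\Gamma$ be a compact part of the branch on which $\bm t\ne0$, $K_{d1}>2\lambda_u$ and Eq.~\eqref{eq:phase} holds. Center the circle at a point of $\Gamma$, with tangent $\bm t_0$. Taylor's formula gives
\[
\Delta^{-1}f_1(G(\eta),\mu(\eta))=f_{1\mu}(G_0,\mu_0)\cos\eta+f_{1a}(G_0,\mu_0)\sin\eta+\mathcal O(\Delta),
\]
in the $C^1$ norm in $\eta$ and uniformly on $\Gamma$. The sinusoid has amplitude $|\bm t_0|$, which is bounded below, and it has two simple zeros, in the directions $\pm\bm t_0$. For small $\Delta$ there are thus exactly two fixed points, and they satisfy
\begin{equation}\label{eq:two}
\bm r_\pm=\pm\Delta\frac{\bm t_0}{|\bm t_0|}+\mathcal O(\Delta^2),\qquad
\bm t\cdot\bm r_\pm=\pm\Delta|\bm t_0|+\mathcal O(\Delta^2).
\end{equation}
By continuity and compactness, $G>0$, $b>0$ and Eqs.~\eqref{eq:phase} and \eqref{eq:radius} hold at both points when $\Delta$ is below a threshold independent of the center. By Eq.~\eqref{eq:rules}, the point whose sign is that of $K_{i3}$ is stable. The other has $C<0$ and is unstable. Only $\bm t\neq0$ was used, so folds, where $f_{1a}=0$ and $f_{1\mu}\ne0$, are included.

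\subsection{Summary}\label{sec:summary}

This completes the proof of the following statement.

\begin{theorem}
Let $g$ be smooth, let $\epsilon,\omega_c,\Delta>0$ and $RK_{i2}K_{i3}\neq0$. Consider the fixed points of the averaged system \eqref{eq:slow} with $a,G>0$, angles being taken modulo $2\pi$.
\begin{enumerate}
\item They correspond one to one to the limit cycles of the averaged uncontrolled system lying on the circle \eqref{eq:circle}. They have the same amplitude and frequency as these cycles, and $u=x$.
\item For any $\Delta$, such a point is stable if and only if Eqs.~\eqref{eq:phase} and \eqref{eq:amplitude} hold. It is unstable if an inequality in Eq.~\eqref{eq:phase} is strictly reversed.
\item If $\Delta$ satisfies Eq.~\eqref{eq:radius}, the point is stable if and only if
\[
K_{d1}>\max(0,2\lambda_u),\qquad RK_{i2}>0,\qquad
a<\frac{K_{d1}(K_{d1}+2\omega_c)}{2RK_{i2}},\qquad K_{i3}\,\bm t\cdot\bm r>0 .
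\]
It is unstable if one of these inequalities is strictly reversed.
\item Suppose that $\bm t\ne0$ and that the first three inequalities of item 3 hold on a compact part $\Gamma$ of the branch, which may contain folds. Then there is $\Delta_0>0$ such that every circle centered on $\Gamma$ with radius $\Delta<\Delta_0$ carries exactly two fixed points, given by Eq.~\eqref{eq:two}. The one in the direction of $K_{i3}\bm t_0$ is stable and the other is unstable.
\end{enumerate}
\end{theorem}

We add three consequences, which play no part in the proof.

\paragraph{Eigenvalues.}
The expansions in Eqs.~(34) and (36) of \cite{gourc} can be recovered as follows. Let $\Delta\to0$ at fixed gains, with $(\mu,a)$ in a compact set on which $b\neq0$. The coefficients of the left cubic differ by $\mathcal O(\Delta)$ from those of $\lambda(\lambda+\omega_c)(\lambda+b)$, so simple roots move by $\mathcal O(\Delta)$. For the small root, $\lambda_1(\lambda_1^2+A\lambda_1+B)=-C$ then gives
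\[
\lambda_1=-\frac{\epsilon K_{i3}}{b}\,\bm t\cdot\bm r+\mathcal O(\Delta^2).
\]
The other two roots are $-\omega_c+\mathcal O(\Delta)$ and $-b+\mathcal O(\Delta)$, provided $b$ stays away from $\omega_c$. When $b=\omega_c$ they solve $(\lambda+\omega_c)^2=c_1c_2c_3/(\lambda+p)$, and the error is in general of order $\sqrt\Delta$. The theorem needs no such distinction.

\paragraph{Large derivative gain.}
The fixed points, $p$ and $C$ do not depend on $K_{d1}$, and $B=b(\omega_c+p)+p\omega_c$. If $p>-\omega_c$, then $A$ and $B$ tend to $+\infty$ with $K_{d1}$. A point with $RK_{i2}>0$ and $K_{i3}\bm t\cdot\bm r>0$ is then stable for all large $K_{d1}$. If $p\le-\omega_c$, then either $A<0$, or $b\ge0$ and $B<0$, so the point is unstable for every $K_{d1}$. The choice $|K_{i3}|\Delta<\omega_c$ excludes this obstruction for every oscillator.

\paragraph{The system before averaging.}
The averaging theorem \cite[Theorem 4.1.1]{gh} applies to $dX/d\theta=\epsilon H(X,\theta,\epsilon)$, with $H$ smooth and periodic in $\theta$. It states that, for small $\epsilon$, a hyperbolic fixed point of the averaged equation lies within $\mathcal O(\epsilon)$ of a periodic solution of the same stability type. Since $\dot\theta=1+\mathcal O(\epsilon)$, Eq.~\eqref{eq:loop} has this form in the six slow variables. For a fixed circle and the scaling of Section \ref{sec:problem}, a stable fixed point therefore yields, for small $\epsilon$, an attracting periodic orbit of Eq.~\eqref{eq:loop} on which $u-x=\mathcal O(\epsilon)$.

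\section{Example}\label{sec:example}

Take the oscillator $g=(\mu+x^2-x^4)\dot x-\rho x^3$ simulated in \cite{gourc}. Direct integration gives $f_1=a(8\mu+2a^2-a^4)/16$. The branch is $\mu+\frac18=\frac18(a^2-1)^2$, with a fold at $(-\frac18,1)$. Center the circle at the fold and use the values of \cite{gourc},
\[
\epsilon=R=K_{i2}=|K_{i3}|=\Delta=0.1,\qquad \omega_c=0.01 .
\]
On each side of $a=1$, the distance from a point of the branch to the fold increases with $|a-1|$. So there are two fixed points, one with $0.9<a<1$ and one with $1<a<1.1$. At these points
\[
\bm t=\left(\frac{a^2(a^2-1)}4,\ \frac a2\right),\qquad
\bm t\cdot\bm r=\frac{a^2(a^2-1)^3}{32}+\frac{a(a-1)}2,
\]
and $\bm t\cdot\bm r$ has the sign of $a-1$. Here $|K_{i3}|\Delta=\omega_c$, so Eq.~\eqref{eq:radius} fails and we use item 2 of the theorem.

For $K_{d1}=0.1$, Eq.~\eqref{eq:phase} requires $a<0.6$, and both points are unstable. For $K_{d1}=0.2$ it requires $a<2.2$, which holds. In this case $|a^2-1|<0.21$ gives $b>0.09$, $|p|<6\times10^{-4}$ and $|\bm t|<0.6$. Hence
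\[
A>0.09,\qquad B>8\times10^{-4},\qquad |C|<6\times10^{-6}<AB .
\]
The upper point is therefore the stable one for $K_{i3}>0$, and the lower point for $K_{i3}<0$. This agrees with the simulations in Fig.~5 of \cite{gourc}.

\section{Conclusion}

The tuning rules of \cite{gourc} follow from one test applied to two rings. For the averaged closed loop at positive amplitude:
\begin{itemize}
\item The phase ring requires $K_{d1}>0$ and $RK_{i2}>0$, and bounds the amplitude independently of the oscillator.
\item Under the radius bound \eqref{eq:radius}, the amplitude ring requires $K_{d1}>2\lambda_u$ and $K_{i3}\bm t\cdot\bm r>0$. The latter condition orients the continuation, including at regular folds.
\item For any radius, the exact condition on the amplitude ring is Eq.~\eqref{eq:amplitude}.
\end{itemize}
Like the original analysis, these results are local and restricted to weak nonlinearity. They give no estimate of the basins of attraction, and exact non-invasiveness is asserted only for the averaged system.

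\end{document}
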